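\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{main}{Theorem}
\renewcommand{\themain}{\Alph{main}}

\newcommand{\R}{\mathbb R}
\renewcommand{\S}{\mathbb S}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathcal Z}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\renewcommand{\H}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\LR}{\mathtt{LR}_{\mathtt{agn}}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\aff}{aff}

\title{Local Borsuk-Ulam Beyond Prime Powers}
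\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local Borsuk-Ulam theorem states that the least possible overlap of an open antipodal-free cover of the $d$-sphere is $\lceil (d+3)/2\rceil$. We extend it from pairs of points to $p$-tuples, for every $p$. Suppose that any $p$ points from one set of the cover lie in an open hemisphere. We prove that the least possible overlap is $(1-1/q)d+o(d)$, where $q$ is the \emph{largest prime power not exceeding $p$}. The main step is a construction of covers that beats general position, by an amount linear in $d$, whenever $p$ is not a prime power.

We also answer a question of Chase, Chornomaz, Moran and Yehudayoff on $p$-Kneser colorings when $p$ is a prime power. Finally, we sharpen their impossibility theorem for agnostic replicability to an identity: the agnostic list replicability number of a class is its affine dimension plus one.
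\end{abstract}

\section{Introduction}

Many lower bounds in combinatorics and computer science come from the fact that a sphere cannot be covered economically by small sets. In the covering form of the Borsuk-Ulam theorem, a set is small if it contains no antipodal pair, and the cost of a cover is its number of sets. Chase, Chornomaz, Moran and Yehudayoff~\cite{CCMY} studied a local cost, the largest number of sets through one point. They showed that its optimal value on $\S^d$ is $\lceil(d+3)/2\rceil$, and derived limitations on replicable learning. Blondal, Hatami, Hatami, Lalov and Tretiak~\cite{BHHLT} then showed that the value rises to $d+1$ if each set has to fit in an open hemisphere.

A set is antipodal-free exactly when any two of its points fit in an open hemisphere. Replacing two by $p$ gives a scale of conditions with these two theorems at its ends. We determine the asymptotics at every point of this scale. Our main results are Theorems~\ref{A}--\ref{C}; earlier results and auxiliary statements carry numbers.

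\paragraph{Topology and Combinatorics.}
\begin{itemize}
\item General position gives covers with overlap about $(1-1/p)d$. We show that the true coefficient is $1-1/q$, where $q$ is the largest prime power that is at most $p$ (Theorem~\ref{A}). For example, $p=13,14,15$ all have coefficient $12/13$. This is our principal result.
\item For prime powers $p$, every $p$-Kneser coloring of the subsets of $[n]$ has a chain with $\lfloor n(1-1/p)\rfloor+1$ colors, as asked in~\cite{CCMY} (Theorem~\ref{B}).
\end{itemize}

\paragraph{Replicable Learning.}
By~\cite{CCMY}, only finite classes admit agnostic list-replicable learners. We compute the optimal list size for every class (Theorem~\ref{C}).

\section{Main Results}

\subsection{Topology}

Throughout, $d\ge1$, covers are finite, and $\S^d$ is the unit sphere of $\R^{d+1}$. The \emph{overlap-degree} of a family of sets is the largest number of its members that share a point.

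\begin{theorem}[{\cite[Theorem A]{CCMY}}]\label{old}
The least overlap-degree of a cover of $\S^d$ by open antipodal-free sets is $t=\lceil(d+3)/2\rceil$. The same holds for closed sets. If each set may be either open or closed, the least value is $\lceil t/2\rceil$.
\end{theorem}

The open and closed cases also appear in the work of Simonyi, Tardos and Vre\'cica~\cite{STV}. They rest on coincidence theorems of Shchepin, Izydorek and Jaworowski; see~\cite{Jaw,STV}. Frick and Wellner~\cite{FW} proved a colorful version.

\begin{definition}
Let $p\ge2$. A set $A\subseteq\S^d$ is \emph{$p$-hemispherical} if any $p$ or fewer of its points lie in an open hemisphere, or equivalently, do not contain $0$ in their convex hull. Let $\ov_p(d)$ be the least overlap-degree of a cover of $\S^d$ by open $p$-hemispherical sets.
\end{definition}

\begin{main}[Local Borsuk-Ulam for $p$ points]\label{A}
Let $p\ge2$, and let $q$ be the largest prime power with $q\le p$.
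\begin{enumerate}
\item There is $c=c(p)>0$ such that
\[
\ov_p(d)=\Bigl(1-\frac1q\Bigr)d+O_p\bigl(d^{1-c}\bigr).
\]
\item If $p=q$, then $\ov_p(d)=d+2-\max\{1,\lfloor(d+1)/p\rfloor\}$ for every $d$.
\item For closed $p$-hemispherical sets, the least overlap-degree is also $\ov_p(d)$. If each set may be either open or closed, it is $\lceil\ov_p(d)/2\rceil$.
\end{enumerate}
\end{main}

Taking $p=2$ recovers all of Theorem~\ref{old}, and taking a prime $p>d$ recovers the covering theorem of~\cite{BHHLT}.

The lower bound adapts the established equivariant method of \"Ozaydin, Sarkaria and Volovikov~\cite{Oz,Sar,Vol}. The main contribution is the upper bound for $p>q$. As in~\cite{CCMY,STV}, and as in the constraint method~\cite{Gro,BFZ}, we treat a skeleton separately from its complement. Our skeleton has dimension almost $d/q$, so many of its $p$-element subsets contain $0$ in their convex hull. We perturb it and then find $O_p(\log d)$ real functions such that on each of these subsets, some function is non-constant.

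A theorem of Avvakumov, Karasev and Skopenkov~\cite{AKS} supplies suitable values on each subset. The difficulty is that one point may belong to a continuum of subsets, which ask for different values. In the counterexamples to the topological Tverberg conjecture~\cite{MW,Frick}, the passage from an equivariant map to an actual map is made by a Whitney trick, for maps that raise dimension. Our maps lower dimension, and we use a different tool: the generic staircase functions from the superposition theorems of Kolmogorov and Ostrand~\cite{Kol,Ost}. They allow each relevant point to single out one subset, up to a small error.

We do not determine the exact value when $p>q$.

\begin{question}
Is $\ov_p(d)-\ov_q(d)$ bounded for fixed $p$?
\end{question}

\subsection{Combinatorics}

A coloring of the non-empty subsets of $[n]$ is \emph{$p$-Kneser} if any $p$ or fewer sets of one color have a common element.\footnote{The wording in~\cite{CCMY} refers to $p$ distinct sets, which leaves small color classes unconstrained. We allow repetitions, since otherwise there are degenerate exceptions. For $n=p=4$, one could give $\{1\},\{2\},\{1,2\}$ one color and color every other set $A$ by $\min(A\cap\{3,4\})$.} The \emph{standard} such coloring, from~\cite{CCMY}, gives $A$ the color $\min A$ if $|A|\le n(1-1/p)$, and uses one extra color for all larger sets. It puts at most $\lfloor n(1-1/p)\rfloor+1$ colors on a chain. It is proved in~\cite{CCMY} that this is optimal for $p=2$, and the other values of $p$ are posed there as a question.

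\begin{main}[Colorful chains]\label{B}
Let $2\le p\le n$, and let $q$ be the largest prime power with $q\le p$. Every $p$-Kneser coloring of the non-empty subsets of $[n]$ has a chain with at least $\lfloor n(1-1/q)\rfloor+1$ colors. In particular, the standard coloring is optimal when $p$ is a prime power.
\end{main}

For other $p$ the question remains open. Theorem~\ref{A} shows that the reduction to sphere covers, by which we prove Theorem~\ref{B}, cannot answer it positively.

\subsection{Learning Theory}

Let $\H\subseteq\{\pm1\}^X$ be non-empty. For a distribution $\D$ on $X\times\{\pm1\}$, put $L_\D(h)=\Pr_{(x,y)\sim\D}[h(x)\ne y]$. The \emph{agnostic list replicability number} $\LR(\H)$ is the least $k$, or $\infty$, with the following property. For every $\eps>0$ there is a learning rule, and for every $\delta>0$ a sample size, such that every $\D$ admits a list of at most $k$ hypotheses for which:
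\begin{itemize}
\item each hypothesis on the list has loss at most $\inf_{h\in\H}L_\D(h)+\eps$;
\item on an i.i.d.\ sample from $\D$, the output is on the list with probability at least $1-\delta$.
\end{itemize}
The rule may be randomized and may output hypotheses outside $\H$. The agnostic global stability number is $1/\LR(\H)$~\cite{CMY,CCMY}.

Theorem C of~\cite{CCMY} states that $\LR(\H)<\infty$ if and only if $\H$ is finite. Later work~\cite{BGHH,HM} studied relaxations of the definition. For the definition itself there is an exact formula. Let $\aff(\H)$ be the affine hull of $\H$ in $\R^X$.

\begin{main}[Agnostic replicability]\label{C}
For every non-empty class, $\LR(\H)=1+\dim\aff(\H)$.
\end{main}

A function in an $r$-dimensional affine subspace of $\R^X$ is determined by $r$ suitable values, so $|\H|\le2^{\dim\aff(\H)}$. Hence a class of size $m$ satisfies
\[
1+\lceil\log_2m\rceil\le\LR(\H)\le m.
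\]
The two ends are attained by $m$ vertices of $\{\pm1\}^{\lceil\log_2m\rceil}$ and by the class of $m$ singletons. This gives the best and worst dependence on the size of the class, which~\cite{CCMY} asked about.

\section{Proof of Theorem~\ref{A}}

We write $D=d+1$.

\subsection{Open and Closed Sets}

\begin{lemma}\label{thick}
Finitely many closed $p$-hemispherical sets can be enlarged to open $p$-hemispherical sets without increasing the overlap-degree.
\end{lemma}

\begin{proof}
Take small neighborhoods. By compactness, convex combinations of $p$ points from one of the sets are bounded away from $0$, and an empty intersection stays empty.
\end{proof}

\begin{proof}[Proof of item 3]
By Lemma~\ref{thick}, a closed cover of overlap-degree $k$ yields an open one of overlap-degree at most $k$. A mixed cover yields an open one of overlap-degree at most $2k$.

Conversely, let $(\lambda_i)$ be a partition of unity subordinate to an open cover of overlap-degree $k$. The sets $F_i=\{x:\lambda_i(x)=\max_j\lambda_j(x)\}$ form a closed refinement of overlap-degree at most $k$. For the mixed case, let $a=\lceil k/2\rceil$, and let $F$ be the closed set on which at most $a$ of the $\lambda_i$ are positive. The closed sets $F\cap F_i$ cover $F$ with overlap-degree at most $a$. The complement of $F$ is the union of the open sets
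\[
\Bigl\{x:\min_{i\in I}\lambda_i(x)>\max_{i\notin I}\lambda_i(x)\Bigr\},\qquad |I|>a,
\]
where an empty maximum is $0$. These also refine the given cover. The sets $I$ that occur at one point form a chain with sizes in $(a,k]$, so there are at most $k-a\le a$ of them.
\end{proof}

\subsection{The Lower Bound}

A $p$-hemispherical set is $q$-hemispherical. Hence the lower bounds in items 1 and 2 both follow from the next statement.

\begin{prop}\label{lower}
If $q$ is a prime power, then $\ov_q(d)\ge D+1-\max\{1,\lfloor D/q\rfloor\}$.
\end{prop}

\begin{proof}
Suppose that $(U_i)_{i\in I}$ is a cover with smaller overlap-degree. Let $K$ be its nerve and $m=\dim K$. Then $D-m\ge 1+\max\{1,\lfloor D/q\rfloor\}$, so
\begin{equation}\label{dims}
m<d\qquad\text{and}\qquad qm\le N:=(q-1)D-1 .
\end{equation}
Write $q=\ell^a$ with $\ell$ prime, and let $G=(\mathbb Z/\ell)^a$. All chains have coefficients in $\F=\F_\ell$.

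\emph{A chain map on the ball.}
Triangulate $\S^d$ so finely that the closed star of each vertex $v$ lies in some $U_{c(v)}$. Then $c$ is a simplicial map to $K$. Adding one $D$-cell gives a cell structure on the unit ball $B$. Since $m<d$, the chain map induced by $c$ extends to a chain map $\varphi:C_*(B)\to C_*(K)$ that sends the new cell to $0$. For a simplex $\sigma$, let $c(\sigma)\subseteq I$ be the set of labels of its vertices. For the $D$-cell, put $c(\sigma)=I$.

The group $G$ acts on $B^G$ by permuting the $q$ factors. Let $E$ be the invariant subcomplex formed by the cells $\prod_g\sigma_g$ with $\bigcap_gc(\sigma_g)=\emptyset$. Let $P\subseteq C_*(K^G)$ be spanned by the products of simplices with no vertex common to all factors. The equivariant chain map $\varphi^{\otimes q}$ sends $C_*(E)$ into $P$.

\emph{A sphere mapping to $E$.}
The $G$-space
\[
Z=\Bigl\{(v_g)\in(\R^D)^G:\ \sum_gv_g=0,\ \sum_g\|v_g\|=1\Bigr\}
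\]
is an $N$-sphere. Let $C_i\subseteq U_i$ be the union of the closed stars of the vertices labeled $i$. There is $\eta>0$ such that every convex combination of $q$ points from one $C_i$ has norm at least $\eta$. Choose $\eps>0$ with $\eta(1-q\eps)>q\eps$, and map $Z$ equivariantly to $B^G$ by
\[
x_g=v_g/\max\{\|v_g\|,\eps\}.
\]
The image lies in $E$. Otherwise, all $x_g$ with $\|v_g\|\ge\eps$ would lie in one $C_i$, and then $\|\sum_gv_g\|\ge\eta(1-q\eps)-q\eps>0$.

Let $EG$ be a contractible free $G$-CW complex. Its $N$-skeleton maps equivariantly to the $(N-1)$-connected space $Z$, and hence to $E$. Equivariant cellular approximation gives a chain map $\alpha$ from the chains of this skeleton to $C_*(E)$. If $z$ is an $N$-cycle, then $\alpha(z)=\partial w$ in the contractible complex $B^G$. By~\eqref{dims} we have $\varphi^{\otimes q}(w)=0$, so $\varphi^{\otimes q}\alpha(z)=0$. Therefore $\varphi^{\otimes q}\alpha$ extends by zero to an equivariant, augmentation-preserving chain map $C_*(EG)\to P$. It follows that the map of $H^*(G;\F)$-modules
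\begin{equation}\label{inj}
H^*(G;\F)\longrightarrow\Ext^*_{\F G}(P,\F)
\end{equation}
induced by the augmentation is injective.

\emph{The contradiction.}
We finish with the usual localization argument. Let $\xi$ be the product of the Bocksteins of all non-zero classes in $H^1(G;\F)$. The Bocksteins of a basis generate a polynomial ring, so $\xi$ is not nilpotent. It restricts to zero on every proper subgroup. No cell spanning $P$ is stabilized by all of $G$, since its factors would then be equal. So each $P_j$ is a sum of modules induced from proper subgroups, and $\xi$ annihilates $\Ext^*_{\F G}(P_j,\F)$ by Shapiro's lemma. Filtering $P$ by degree shows that $\xi^{N+1}$ annihilates $\Ext^*_{\F G}(P,\F)$. This contradicts the injectivity of~\eqref{inj}.
\end{proof}

\subsection{The Upper Bounds}

We begin with the simple construction, which completes item 2.

\begin{lemma}\label{kneser}
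If $n\ge3$ and some $p$-Kneser coloring on $[n]$ has at most $k$ colors on each chain, then $\ov_p(n-2)\le\min\{k,n-1\}$.
\end{lemma}

\begin{proof}
Realize $\S^{n-2}$ in the hyperplane $\sum_ix_i=0$ of $\R^n$. For $\emptyset\ne A\subsetneq[n]$, let $W_A$ be the open set of points whose coordinates in $A$ are positive and exceed all the other coordinates. For each $x$, the sets $A$ with $x\in W_A$ form a non-empty chain of length at most $n-1$. For each color, take the union of the $W_A$ over the sets $A$ of that color. Any $p$ points of this union have a common positive coordinate.
\end{proof}

For $n=d+2$, the standard coloring has $k=\lfloor n(1-1/p)\rfloor+1=d+2-\lfloor(d+1)/p\rfloor$. This proves item 2, and with it item 1 for $p=q$.

For $p>q$ we need the following notation. Let $Y$ be a compact polyhedron, and let $g:Y\to\R^D$ and $f:Y\to\R^t$ be continuous. Put
\[
\Z_p(g,f)=\{T\subseteq Y:\ 1\le|T|\le p,\ \ 0\in\conv g(T),\ \ f\text{ is constant on }T\}.
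\]
The non-empty subsets of $Y$ with at most $p$ points form a compact space under the Hausdorff distance, denoted $\dist$. If $g_n\to g$ uniformly, $T_n\in\Z_p(g_n,f)$ and $T_n\to T$, then $T\in\Z_p(g,f)$. Hence $\Z_p(g,f)$ is compact, and each of its neighborhoods contains $\Z_p(g',f)$ for all $g'$ close to $g$. In particular, the condition $\Z_p(g,f)=\emptyset$ is open in $g$.

\begin{prop}\label{key}
Let $q$ be the largest prime power with $q\le p$. There is $C=C(p)\ge2$ with the following property. Suppose that
\[
0<\gamma\le\tfrac14,\qquad D\ge\gamma^{-C},\qquad qs\le(1-\gamma)D,
\]
and let $Y$ be a compact polyhedron of dimension at most $s$. Then every continuous map $Y\to\R^D$ can be uniformly approximated by continuous maps $g$ such that $\Z_p(g,f)=\emptyset$ for some continuous $f:Y\to\R^t$ with $t\le C\log(1/\gamma)$.
\end{prop}

We prove this in the next three subsections. First we deduce the theorem.

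\begin{proof}[Upper bound in item 1 for $p>q$]
Here $q\ge5$. Let $D$ be large, $\gamma=D^{-1/C}$, and $s=\lfloor(1-\gamma)D/q\rfloor$. Then $D\ge4s+2$, so we can write $\R^D=\R^a\times\R^{a'}$ with $a,a'\ge2s+1$.

Take a triangulation $\Sigma$ of $[-2,2]^D$ with mesh below $1/10$, and let $Y$ be its $s$-skeleton. Differences of points of $Y$ lie in finitely many linear subspaces of dimension at most $2s+1$. So after a generic rotation of $\Sigma$, the projection to $\R^{a'}$ is injective on $Y$. Proposition~\ref{key} gives $g=(g_1,g_2)$, at distance less than $1/10$ from the inclusion, and $f$ with $\Z_p(g,f)=\emptyset$. By general position, embeddings are dense among maps $Y\to\R^a$. We may therefore assume that $g_1$ is injective.

We extend $g$ to a homeomorphism of $\R^D$. For $y=(y_1,y_2)\in Y$, set
\[
\alpha(y_2)=g_1(y)-y_1,\qquad\beta(g_1(y))=g_2(y)-y_2 .
\]
Extend $\alpha$ and $\beta$ continuously to $\R^{a'}$ and $\R^a$, with norms at most $1/10$. Let $H$ be the shear $(u,v)\mapsto(u+\alpha(v),v)$ followed by the shear $(u,v)\mapsto(u,v+\beta(u))$. This homeomorphism extends $g$ and moves each point by at most $1/5$. In particular $\S^d\subseteq H(\Sigma)$.

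In the barycentric subdivision of $\Sigma$, take the open stars of the barycenters of the simplices of dimension greater than $s$. They cover $\Sigma\setminus Y$ with overlap-degree at most $D-s$, and their images under $H$ have diameter at most $3/5$. Intersecting these images with $\S^d$, we cover $\S^d\setminus g(Y)$ by open sets that each lie in an open hemisphere.

By compactness there is $\delta>0$ such that $\diam f(T)\ge\delta$ whenever $|T|\le p$ and $0\in\conv g(T)$. Cover $f(Y)\subseteq\R^t$ by closed sets $F$ of diameter less than $\delta$, with overlap-degree at most $t+1$. The sets $\S^d\cap g(f^{-1}(F))$ are closed and $p$-hemispherical, and they cover $\S^d\cap g(Y)$ with overlap-degree at most $t+1$. Enlarging them by Lemma~\ref{thick}, we obtain
\[
\ov_p(d)\le D-s+t+1\le(1-1/q)D+D^{1-1/C}+\log D+2.\qedhere
\]
\end{proof}

\subsection{Separating One Set at a Time}

The failure of a number to be a prime power enters through the following theorem.

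\begin{theorem}[Avvakumov, Karasev and Skopenkov~\cite{AKS}]\label{aks}
If $r$ is not a prime power, then every finite complex with a free PL action of the symmetric group $S_r$ has a continuous $S_r$-equivariant map to $(\R^2)^r\setminus\{(z,\dots,z):z\in\R^2\}$.
\end{theorem}

For a family $\U$ of finite sets, write $\U^\bullet=\{(x,T):x\in T\in\U\}$.

\begin{lemma}\label{psi}
Suppose that $p/2\le q<p$ and that none of $q+1,\dots,p$ is a prime power. Let $\U$ be a compact family of $p$-element subsets of a compact polyhedron $Y$. There are a continuous $\psi:\U^\bullet\to\R^{2(p-q)}$ and $\kappa>0$ such that
\[
\diam\{\psi(x,T):x\in J\}\ge4\kappa\qquad\text{whenever }J\subseteq T\in\U\text{ and }|J|>q.
\]
\end{lemma}

\begin{proof}
Let $q<r\le p$, and let $\V$ be a compact family of $r$-element subsets of $Y$. For a fine triangulation of $Y$, all orderings of members of $\V$ lie in the union of the products of $r$ pairwise disjoint simplices. The group $S_r$ acts freely on this complex. So Theorem~\ref{aks} gives a continuous $\psi_\V:\V^\bullet\to\R^2$ such that $\psi_\V(\cdot,J)$ is non-constant for each $J\in\V$.

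Start with a map $\psi$ that has no coordinates, and append two coordinates for each $r=p,p-1,\dots,q+1$. Before step $r$, no $\psi(\cdot,T)$ is constant on more than $r$ points. Consider the compact set of pairs $(T,J)$ such that $J\subseteq T\in\U$, $|J|=r$, and $\psi(\cdot,T)$ is constant on $J$. Any two $r$-subsets of $T$ intersect, so $T$ determines $J$. By compactness, $J=J(T)$ is continuous on its domain. Let $\V$ be the family of these sets $J$. The map $(x,T)\mapsto\psi_\V(x,J(T))$, for $x\in J(T)$, is continuous on a closed subset of $\U^\bullet$. Extend it by Tietze's theorem and append it to $\psi$. Now no $\psi(\cdot,T)$ is constant on $r$ points.

After the last step, compactness gives $\kappa$.
\end{proof}

\subsection{Choosing Representatives}

The next lemma perturbs $g$ so that small subfamilies of $\Z_p(g,f)$ have many systems of representatives, in which no point is used too often.

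\begin{lemma}\label{select}
Let $\dim Y\le s$ and $\Z_{p-1}(g,f)=\emptyset$. Let $\eps,\eta>0$, and let $M$ be a positive integer with
\[
Mp\le\eta D/2\qquad\text{and}\qquad D-Mp>3ps/4 .
\]
Then there are a continuous $g'$, arbitrarily close to $g$, and closed sets $A_\omega\subseteq Y$, indexed by a finite set $\Omega$, such that:
\begin{enumerate}
\item[(a)] Each point of $Y$ lies outside $A_\omega$ for at most an $s/D$ fraction of all $\omega$.
\item[(b)] Let $\V\subseteq\Z_p(g',f)$ have at most $M$ members. For all but an $\eta$ fraction of all $\omega$, one can choose $\rho(T)\in T\setminus A_\omega$ for each $T\in\V$ so that $\rho(T)\ne\rho(T')$ whenever $\dist(T,T')\ge\eps$.
\end{enumerate}
\end{lemma}

We call such a $\rho$ an \emph{$\omega$-selection} for $\V$. The proof uses Ostrand's covering theorem, in the form obtained by taking closures of his discrete families.

\begin{theorem}[Ostrand~\cite{Ost}]\label{ostrand}
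Let $Y$ be a compact metric space of dimension at most $s$, let $D>s$, and let $\delta>0$. There are finite families $\mathcal C_1,\dots,\mathcal C_D$, each consisting of pairwise disjoint closed sets of diameter less than $\delta$, such that each point of $Y$ is covered by all but at most $s$ of the families.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{select}]
\emph{Step 1: one scale.}
Fix $\delta>0$, and take families as in Theorem~\ref{ostrand} whose sets have sufficiently small diameters, all below $\delta$. By Tietze's theorem there is $g^*$ within $\delta$ of $g$ whose $i$-th coordinate has a constant value $a_{i,F}$ on each $F\in\mathcal C_i$. We choose all the numbers $a_{i,F}$ algebraically independent over $\mathbb Q$, and keep $g^*$ so close to $g$ that $\Z_{p-1}(g^*,f)=\emptyset$. Put $A_i=\bigcup\mathcal C_i$.

Let $T_1,\dots,T_r\in\Z_p(g^*,f)$ be distinct, with $r\le M$. Suppose that distinct points of $V=\bigcup_jT_j$ are at distance at least $\delta$. We claim that for all but $Mp$ indices $i$, the sets $T_j\setminus A_i$ have distinct representatives.

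Let $\Lambda$ be an $r\times V$ matrix whose $j$-th row expresses $0$ as a convex combination of the points $g^*(x)$, $x\in T_j$. Since $\Z_{p-1}(g^*,f)=\emptyset$, we have $|T_j|=p$, and the support of this row is exactly $T_j$. The field $\mathbb K$ generated by the entries of $\Lambda$ has transcendence degree at most $Mp$. Call $i$ \emph{regular} if the numbers $a_{i,F}$, $F\in\mathcal C_i$, are linearly independent over $\mathbb K$. Suppose that there are $n$ numbers $a_{i,F}$ in total and that $e$ indices are not regular. The field generated by $\mathbb K$ and these numbers has transcendence degree at least $n$ and at most $Mp+n-e$. Hence $e\le Mp$.

Let $i$ be regular. Every $\mathbb K$-linear combination $z$ of the rows satisfies $\sum_xz_xg_i^*(x)=0$. The points of $V\cap A_i$ lie in different members of $\mathcal C_i$, so if $z$ vanishes outside $A_i$, then $z=0$. Thus deleting the columns in $A_i$ does not change the rank of any set of rows.

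The rows of $\Lambda$ are linearly independent. Otherwise, take a minimal dependent set, consisting of $k+1$ rows. Their supports are distinct, so $k\ge2$. A point in one of these supports lies in at least two of them, so there are at most $(k+1)p/2\le3kp/4$ such points. For each regular $i$, at least $k$ of these points lie outside $A_i$, because the rank is $k$. Double counting gives $k(D-Mp)\le3kps/4$, contrary to the hypothesis.

So for regular $i$, the columns outside $A_i$ contain a non-zero $r\times r$ minor. A non-zero term of this determinant gives the representatives.

\emph{Step 2: small errors.}
We claim that there is $\delta'\in(0,\delta)$ with the following property. Suppose that $g'$ is within $\delta'$ of $g^*$, that $\V\subseteq\Z_p(g',f)$ has at most $M$ members, and that no two points of $\bigcup\V$ have distance in $(\delta',\delta)$. Then $\V$ has an $i$-selection for all but $Mp$ indices $i$.

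If not, take counterexamples with $\delta'\to0$. Along a subsequence, the families have the same size and their points, suitably enumerated, converge. The limit sets lie in $\Z_p(g^*,f)$, and distinct limit points are at distance at least $\delta$. Apply Step 1 to the distinct limit sets, and let $i$ be an index for which they have representatives. In each set of the approximating family, choose the point that converges to the representative of its limit. Since $A_i$ is closed, these points eventually lie outside $A_i$. Sets with different limits eventually receive different points, and sets with the same limit are eventually at distance less than $\eps$. So far enough along the sequence we have $i$-selections for all these $i$, a contradiction.

\emph{Step 3: many scales.}
Fix an integer $R\ge2(Mp)^2/\eta$ and a small $\delta_1>0$, and put $g^{(0)}=g$. For $k=1,\dots,R$, apply Steps 1 and 2 to $g^{(k-1)}$ and $\delta_k$. This gives a map $g^{(k)}$, sets $A_{k,i}$ and a number $\delta_k'$. Put $\delta_{k+1}=\delta_k'/2$. The map $g'=g^{(R)}$ is within $2\delta_1$ of $g$, and within $\delta_k'$ of $g^{(k)}$ for each $k\ge1$.

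Take $\Omega=[R]\times[D]$. Property (a) is clear. A family $\V$ as in (b) determines at most $(Mp)^2$ distances, and the intervals $(\delta_k',\delta_k)$ are pairwise disjoint. So Step 2 applies for all but $(Mp)^2$ values of $k$. The fraction of $\omega$ without a selection is at most $(Mp)^2/R+Mp/D\le\eta$.
\end{proof}

\subsection{Proof of Proposition~\ref{key}}

We use induction on $p$, starting from $p=q$. In that case, approximate the given map by one that is linear on the simplices of a fine triangulation and sends any $D$ or fewer vertices to linearly independent vectors. Any $q$ points involve at most $q(s+1)\le D$ vertices, provided that $C$ is large. So a constant $f$ works.

Now let $p>q$. We will use the inequality
\begin{equation}\label{gap}
q\ge3p/4 .
\end{equation}
For $p\le24$ this is checked directly. For $p\ge25$ we have $q\ge25$, and it follows from Nagura's theorem~\cite{Nag} that there is a prime between $x$ and $6x/5$ for every $x\ge25$.

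By induction we may assume that $\Z_{p-1}(g,f)=\emptyset$. It suffices to empty $\Z_p(g,f)$ by perturbing $g$ arbitrarily little and appending $O_p(\log(1/\gamma))$ coordinates to $f$.

\paragraph{Parameters.}
Put
\[
b=\frac{1-\gamma}q,\qquad\eta=\frac{\gamma}{4p},\qquad
\theta_n=\Bigl(\frac23\Bigr)^{n-1}\Bigl(\frac b2-\frac\gamma p\Bigr)\in\Bigl[0,\frac b2\Bigr]\quad(n\ge1).
\]
Let $L$ be the least positive integer with $p(2/3)^L<\gamma$, and let $M=p^{L+1}$. Then $L=O_p(\log(1/\gamma))$. For large $C$ we thus have $Mp\le\eta D/2$, and hence $D-Mp>qs\ge3ps/4$.

Choose a compact neighborhood $\U$ of $\Z_p(g,f)$ that consists of $p$-element sets, and take $\psi$ and $\kappa$ from Lemma~\ref{psi}. Choose $\eps>0$ such that
\begin{equation}\label{modulus}
\|\psi(x,T)-\psi(x,T')\|<\kappa\qquad\text{if }(x,T),(x,T')\in\U^\bullet\text{ and }\dist(T,T')<\eps .
\end{equation}
Apply Lemma~\ref{select}, with $g'$ so close to $g$ that $\Z:=\Z_p(g',f)\subseteq\U$. Let $\mu$ be the uniform probability measure on $\Omega$, and put $B(x)=\{\omega:x\notin A_\omega\}$. Then $\mu(B(x))\le s/D\le b$.

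\paragraph{Trees.}
A tree will certify that a selection has to choose a given point. There are no trees of depth $0$. For $n\ge1$, a \emph{tree} $\tau$ of depth at most $n$ consists of:
\begin{itemize}
\item a \emph{top set} $T\in\Z$, a \emph{root} $x\in T$, and a possibly empty subset $N\subseteq T\setminus\{x\}$;
\item for each $y\in N$, a tree $\tau_y$ of depth at most $n-1$, whose root is $y$ and whose top set $T_y$ satisfies $\dist(T_y,T)\ge\eps$.
\end{itemize}
Such a tree involves at most $p^{n-1}$ members of $\Z$. So Lemma~\ref{select}(b) applies to any $p$ trees of depth at most $L$ together with one more set. Define $F(\tau)\subseteq\Omega$ recursively: $\omega\in F(\tau)$ if each $y\in T\setminus\{x\}$ either lies in $A_\omega$, or lies in $N$ and satisfies $\omega\in F(\tau_y)$.

If $\rho$ is an $\omega$-selection for a family that contains all the sets of $\tau$, then
\begin{equation}\label{force}
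\omega\in F(\tau)\quad\Longrightarrow\quad\rho(T)=x,\ \text{ and in particular }\ \omega\in B(x).
\end{equation}
Indeed, suppose that $\rho(T)=y\ne x$. Then $y\notin A_\omega$, so $y\in N$ and $\omega\in F(\tau_y)$. By induction on the depth, $\rho(T_y)=y$. This contradicts $\dist(T_y,T)\ge\eps$.

For $1\le n\le L$, let $Q_n\subseteq\Z^\bullet$ be the set of pairs (root, top set) of the trees $\tau$ of depth at most $n$ with
\[
\mu(F(\tau))\ge b-\theta_n .
\]
The set $Q_n$ is compact: there are finitely many shapes of trees, the trees of one shape form a compact set, and each of the finitely many conditions $\omega\in F(\tau)$ is closed. Let $Y_n\subseteq Y$ be the projection of $Q_n$, and let $Q=\bigcup_nQ_n$.

\paragraph{The new coordinates.}
If $(x,T),(x,T')\in Q$, then $\dist(T,T')<\eps$. Otherwise, let $\tau,\tau'$ be the corresponding trees. By~\eqref{force}, after removing a set of measure at most $\eta$, the sets $F(\tau)$ and $F(\tau')$ are disjoint subsets of $B(x)$. This gives $b+2\gamma/p=2(b-\theta_1)\le b+2\eta$, which is false.

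It follows that there is a continuous $h:Y\to\R^{2(p-q)}$ with
\begin{equation}\label{label}
\|h(x)-\psi(x,T)\|<\kappa\qquad\text{for all }(x,T)\in Q .
\end{equation}
To see this, fix $x_0\in Y$. Take the constant function $\psi(x_0,T_0)$ for some $(x_0,T_0)\in Q$, or any constant if there is no such pair. By~\eqref{modulus}, it satisfies~\eqref{label} at $x_0$. By compactness of $Q$, it does so on a neighborhood of $x_0$. Now glue these constants by a partition of unity.

Define
\[
f'=\bigl(f,\ h,\ \dist(\cdot,Y_1),\ \dots,\ \dist(\cdot,Y_L)\bigr).
\]
Here $\dist(x,Y_n)$ is the usual distance from a point to a set, taken to be $1$ if the set is empty. We have appended $2(p-q)+L$ coordinates.

Suppose for a contradiction that $T\in\Z_p(g',f')$. Then $T\in\Z$, the map $h$ is constant on $T$, and $T$ is contained in every $Y_n$ that it meets. We show that $T\subseteq Y_n$ for $n=1,\dots,L$, and that $T\subseteq Y_L$ is impossible. We use a simple count:
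\begin{equation}\label{count}
\parbox{0.82\textwidth}{if $j$ sets of measure at most $b$ cover $W\subseteq\Omega$, then the part of $W$ that is covered exactly once has measure at least $2\mu(W)-jb$.}
\end{equation}

\paragraph{The first level.}
By Lemma~\ref{select}(b) for $\V=\{T\}$, the sets $B(x)$, $x\in T$, cover a set of measure at least $1-\eta$. By~\eqref{count}, for some $x\in T$ the part covered only by $B(x)$ has measure at least
\[
\frac{2-2\eta-pb}p=\frac{(2q-p)b+2\gamma-2\eta}p\ge\frac b2+\frac\gamma p=b-\theta_1,
\]
where we used~\eqref{gap}. This part lies in $F(\tau)$ for the tree $\tau$ of depth one with root $x$ and top set $T$. So $x\in Y_1$, and hence $T\subseteq Y_1$.

\paragraph{The next level.}
Suppose that $T\subseteq Y_n$ with $n\le L$, and write $\theta=\theta_n$. For each $y\in T$, choose a tree $\tau_y$ witnessing $y\in Y_n$, and let $T_y$ be its top set. Put
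\[
J=\{y\in T:\dist(T_y,T)<\eps\},\qquad N=T\setminus J,\qquad j=|J| .
\]
By~\eqref{modulus} and~\eqref{label}, we have $\|h(y)-\psi(y,T)\|<2\kappa$ for $y\in J$. Since $h$ is constant on $T$, Lemma~\ref{psi} gives $j\le q$.

Let $W$ be the set of $\omega$ that satisfy two conditions: the family formed by $T$ and the sets of all the trees $\tau_y$ has an $\omega$-selection, and no $y\in N$ has $\omega\in B(y)\setminus F(\tau_y)$. By~\eqref{force} we have $\mu(F(\tau_y)\setminus B(y))\le\eta$, and so $\mu(B(y)\setminus F(\tau_y))\le\theta+\eta$. Therefore
\[
\mu(W)\ge1-(p-j)\theta-(p+1)\eta\ge qb-(p-j)\theta+\gamma/2 .
\]

Let $\omega\in W$, with selection $\rho$. If $\rho(T)=y\in N$, then $\omega\in B(y)$, and hence $\omega\in F(\tau_y)$. Then~\eqref{force} gives $\rho(T_y)=y$, although $\dist(T_y,T)\ge\eps$. So $\rho(T)\in J$. Thus the $j$ sets $B(x)$, $x\in J$, cover $W$. Let $W_x$ be the part of $W$ that lies in $B(x)$ and in no other of these $j$ sets. By~\eqref{count},
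\begin{align*}
\sum_{x\in J}\mu(W_x)&\ge(2q-j)b-2(p-j)\theta+\gamma\\
&=j\Bigl(b-\frac{2\theta}3\Bigr)+(q-j)\Bigl(2b-\frac{8\theta}3\Bigr)+\Bigl(\frac{8q}3-2p\Bigr)\theta+\gamma\\
&\ge j(b-\theta_{n+1})+\gamma .
\end{align*}
The last step uses $j\le q$, $0\le\theta\le b/2$ and~\eqref{gap}. In particular $J\ne\emptyset$.

If $n<L$, choose $x\in J$ with $\mu(W_x)\ge b-\theta_{n+1}$. Form the tree $\tau$ with root $x$, top set $T$ and subtrees $\tau_y$, $y\in N$. It has depth at most $n+1$, and $W_x\subseteq F(\tau)$. So $x\in Y_{n+1}$, and hence $T\subseteq Y_{n+1}$.

If $n=L$, then $j\theta_{L+1}\le p(2/3)^L<\gamma$, so the sum exceeds $jb$. This is impossible, since $W_x\subseteq B(x)$. Hence $\Z_p(g',f')=\emptyset$. This proves Proposition~\ref{key} and completes the proof of Theorem~\ref{A}. \qed

\section{Proof of Theorem~\ref{B}}

A $p$-Kneser coloring is $q$-Kneser. Suppose that it has at most $k$ colors on each chain. If $n>q$, then Lemma~\ref{kneser} and Proposition~\ref{lower} give
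\[
k\ge\ov_q(n-2)\ge n-\lfloor(n-1)/q\rfloor=\lfloor n(1-1/q)\rfloor+1 .
\]

If $n=q$, we need a chain with $n$ colors. Each color class has a common element, since otherwise we could choose, for each $i\in[n]$, a member that misses $i$. Fix such an element for each class, and label every set by the element of its class. This is a Sperner labeling of the barycentric subdivision of the simplex on $[n]$. Sperner's lemma gives a chain with $n$ labels, and hence with $n$ colors. \qed

\section{Proof of Theorem~\ref{C}}

\begin{proof}[Lower bound]
We convert a learner into a cover as in~\cite{CMY,CCMY}, and then use a version for the ball of the dimension count in~\cite{BHHLT}. Suppose that $\LR(\H)=k<\infty$, and let $h_0,\dots,h_r\in\H$ be affinely independent, with $r\ge1$. We show that $k\ge r+1$.

Restrict all hypotheses to a finite set $U\subseteq X$ on which $h_0,\dots,h_r$ remain affinely independent. Let $\bar h$ be their average, let $V\subseteq\R^U$ be the $r$-dimensional span of the vectors $h_i-\bar h$, and let $B$ be the Euclidean unit ball of $V$. For $u\in B$, let $\D_u$ have $x$ uniform on $U$ and $\mathbb E[y\mid x]=u_x$. Then
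\[
L_{\D_u}(h)=\frac12-\frac{\langle h,u\rangle}{2|U|}.
\]
For $u\in\partial B$, the numbers $\langle h_i-\bar h,u\rangle$ have sum zero and are not all zero. By compactness, their maximum is at least some $c>0$ that does not depend on $u$. Fix $\eps<c/(2|U|)$. Then for $u\in\partial B$, every $h$ with excess loss at most $\eps$ under $\D_u$ satisfies $\langle h-\bar h,u\rangle>0$.

Run the learner with this $\eps$ and with $\delta<1/(k+1)$. For $h\in\{\pm1\}^U$, let $O_h$ be the set of $u\in B$ for which the output under $\D_u$ restricts to $h$ with probability greater than $1/(k+1)$. This probability is continuous in $u$, so $O_h$ is open in $B$. These sets cover $B$, because $(1-\delta)/k>1/(k+1)$, and each point lies in $O_h$ for at most $k$ values of $h$. If $u\in O_h$, then $h$ is the restriction of a hypothesis on the list of $\D_u$, so its excess loss is at most $\eps$.

Let $(\lambda_h)$ be a subordinate partition of unity, let $\pi$ be the orthogonal projection to $V$, and put
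\[
\Phi(u)=\sum_h\lambda_h(u)\,\pi(h-\bar h).
\]
Then $\langle\Phi(u),u\rangle>0$ on $\partial B$. For every small $z\in V$, the same holds for $\Phi-z$, which therefore has a zero by Brouwer's theorem. So $\Phi(B)$ has non-empty interior in $V$. But it lies in finitely many convex hulls of at most $k$ points. Hence $k\ge r+1$.
\end{proof}

\begin{proof}[Upper bound]
Let $r=\dim\aff(\H)<\infty$, so that $\H$ is finite, and fix $h_0\in\H$. For every distribution, including an empirical one, the vector
\[
w(\D)=\bigl(L_\D(h)-L_\D(h_0)\bigr)_{h\in\H}
\]
lies in $K=W\cap[-1,1]^\H$. Here $W$ is the span of the vectors $(h(x)-h_0(x))_{h\in\H}$, $x\in X$, which has dimension $r$. We use the sup norm. Cover $K$ by non-empty closed sets of diameter less than $\eps/4$, with overlap-degree at most $r+1$. By compactness there is $0<\eta<\eps/4$ such that every ball of radius $\eta$ meets at most $r+1$ of these sets. In each set fix a point $w$, and assign to the set a hypothesis $h\in\H$ that minimizes $w_h$.

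The learner outputs the hypothesis assigned to a set that contains the empirical vector. The list of $\D$ consists of the hypotheses assigned to the sets that meet the $\eta$-ball around $w(\D)$. The chosen point of each such set is within $\eps/2$ of $w(\D)$, so each listed hypothesis has excess loss at most $\eps$. By Hoeffding's inequality, a sample of size $O(\eta^{-2}\log(2|\H|/\delta))$ puts the empirical vector in this ball with probability at least $1-\delta$. Thus $\LR(\H)\le r+1$.
\end{proof}

\end{document}
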